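# A Short Proof of the Private Tagged-Sample Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonne, Gentle, Polgar, and Singh (2026) showed that a differentially private verifier with $n$ samples from a distribution on $k$ elements can check an untrusted prover's claims about the probabilities of $m$ random elements, provided that $n^2m=\tilde\Omega(k^2/\varepsilon)$. We give a short, self-contained proof of this theorem. The verifier computes one statistic of constant sensitivity, and its analysis is one application of Chebyshev's inequality. The proof uses no buckets, drops two of the three assumptions on the distribution, and removes all logarithmic factors from the sample complexity. The same test also gives their second protocol, for tagged samples from the unknown distribution itself, now with public coins and pure privacy.

## 1 Introduction

A *tagged sample* is a domain element together with an approximation of its probability. Many properties of distributions that are expensive to test from ordinary samples are cheap to test from tagged ones. Several proof systems therefore ask a powerful prover, Merlin, to supply the tags, and leave a verifier, Arthur, to check them [HR22; HR23; Her24]. When Arthur's samples are sensitive, his check must also be differentially private [DDTZ26; CGPS26].

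The public-coin protocols in this line group the tags into buckets and run several tests on each bucket. We show that a single test suffices.

### 1.1 The setting

Arthur holds independent samples from an unknown distribution $\mathbf p$ on $[k]$, and Merlin knows $\mathbf p$. Arthur sends a random challenge, Merlin answers with tags, and Arthur produces an output or rejects. He should rarely reject an honest Merlin and rarely be misled by a dishonest one. Everything he reveals must be private with respect to his samples.

### 1.2 Main results and contributions

In the informal statements, the accuracy $\tau$ of the tags is a constant. Our main contribution is a new proof of the trade-off in [CGPS26, Theorems 1.1 and 1.2; formally, Theorems 3.1 and 3.2].

**Theorem 1.1** (Informal; see Theorem 3.1)**.** *If $n\le m\le k$ and $n^2m\gtrsim k^2(1+1/\varepsilon)$, an $\varepsilon$-private Arthur can obtain $m$ uniformly distributed tagged samples using public coins, $O(n)$ samples, and $O(m\log k)$ bits of communication.*

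The whole proof is in Section 3.1. Section 3.2 reuses the test for the task of [CGPS26, Theorems 1.3 and 3.3].

**Theorem 1.2** (Informal; see Theorem 3.2)**.** *If $k\ge m\ge n\ge s\gtrsim\sqrt k$ and $mn/s\gtrsim k(\log k+1/\varepsilon)$, then with the same resources an $\varepsilon$-private Arthur can simulate any tester that takes $s$ tagged samples from $\mathbf p$.*

### 1.3 Comparison with [CGPS26]

**The main theorem.** With $L\asymp\log(k/\tau)/\tau^3$, Theorem 3.2 of [CGPS26] requires
$$n^2m\gtrsim\frac{k^2L^2}{\tau^{18}}\qquad\text{and}\qquad n\gtrsim\frac{kL\log L}{m\tau^4\varepsilon}+\frac{k\sqrt{L\log L\log n}}{\tau^{5/2}\sqrt{m\varepsilon}}.$$
Their non-private Theorem 3.1 requires only the first condition. The second condition implies $n^2m\gtrsim k^2/(\tau^8\varepsilon)$. Our requirement,
$$n^2m\gtrsim k^2\left(\tau^{-10}+\tau^{-6}/\varepsilon\right),$$
is therefore weaker in every parameter. The output guarantee, success probability, and communication are the same. The proofs compare as follows.

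| | [CGPS26] | This paper |
|---|---|---|
| Tests on the data | three per bucket | one |
| Assumptions on $\mathbf p$ | no light element, no heavy element, no light bucket | no light element |
| Privacy | clipping of multiplicities, two noisy histograms | one Laplace variable |

**The second theorem.** Theorem 3.3 of [CGPS26] assumes $m\ge n\ge 2s=\tilde\Omega(\sqrt k)\operatorname{poly}(1/\tau)$ and $mn/s=\tilde\Omega(k\log(1/\delta)/\varepsilon^2)$. Its proof also needs $m\le k$ and $\varepsilon<1$, through their Theorem 3.14. These conditions imply ours, with our $\log k$ absorbed by the $\tilde\Omega$. Their protocol uses secret coins and $O(n/\varepsilon)$ samples, and is $(\varepsilon,\delta)$-private. It relies on the main theorem of [HR23] and on amplification by shuffling [FMT22]. We use neither result.

There is one difference in the conclusion. Their theorem bounds the simulation error by $1/6$ *conditioned on not rejecting*, with no restriction on Merlin. Read literally, this fails for their own Algorithm 4: if the simulated rule is constantly $1$ and Merlin always sends invalid tags, every non-rejecting output is a fair coin. We do not prove that unrestricted statement. We prove the conditional bound for every Merlin who escapes rejection with at least a prescribed constant probability, however small. This implies the usual form of soundness, in which a wrong answer is rarely output, against every Merlin.

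### 1.4 Technical overview

Suppose Merlin claims that $x$ has probability $\pi_x$, and let $\rho$ be a lower bound on all allowed tags. Arthur keeps each occurrence of $x$ in his data with probability $\rho/\pi_x$. If the claims are true, all challenged elements now have the same probability $\rho$. Each one then appears in a batch of samples with the same known probability $a$.

Let $A_x$ and $B_x$ indicate whether $x$ appears in each of two independent batches. The mean of $(A_x-a)(B_x-a)$ is a square, and it vanishes only when the tag is right. Overstated and understated tags cannot cancel, so Arthur may add up all these products, whatever their tags. This is why buckets are unnecessary. The indicators are bounded, so heavy elements affect neither the analysis nor the sensitivity.

For the second theorem, Arthur has Merlin tag a random set $S$ of density $m/k$. Only afterwards does he subsample his data. He correlates the subsample with $S$ so that it lies inside $S$, yet is distributed almost exactly as an i.i.d. sample from $\mathbf p$.

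### 1.5 Further prior work

Chiesa and Gur [CG18] introduced the model and the use of an identity test to check Merlin's description of $\mathbf p$. The uniform challenge is due to Herman [Her24]. His protocol was made private in [DDTZ26], and the trade-off between $n$ and $m$ is from [CGPS26]. The recent report [Her26] also concerns the communication needed for verification; we do not attempt a comparison with it.

Our ingredients have well-known precedents.

- Making a reference distribution flat by splitting and discarding is Goldreich's reduction from identity to uniformity [Gol20], which builds on [DK16].
- Occupancy statistics go back to [Pan08], and low-sensitivity statistics underlie the private testers of [ADR18; ASZ18]. Closest to our test is [DDTZ26, Section 5], which combines splitting with a private unique-elements test in a non-interactive proof for product distributions.
- Multiplying two independent centered estimates is the standard way to estimate a square. It is a relative of the two-sample collision count in [CGPS26].
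- In Section 3.2, correlating two samples through shared uniform variables is the method of permanent random numbers from survey sampling [BEJ72]. The check on the total claimed mass resembles a check in [HR23], and randomizing the final answer is borrowed from [ADR18].

The contribution here is to combine these ideas so that they replace the bucket analysis.

### 1.6 Discussion and future directions

The proof explains the trade-off. About $nm/k$ of Arthur's samples land among the $m$ challenged elements, and an identity test on $m$ elements needs about $\sqrt m$ samples. This gives $n^2m\gtrsim k^2$. We do not address whether another public-coin protocol can do better.

### 1.7 AI methodology

The proofs and text of this paper were produced by an AI system. They have not been refereed or formally verified.

## 2 Preliminaries

Two datasets of the same size are *neighbors* if they differ in one record. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors. Privacy is preserved by postprocessing and by averaging over data-independent coins.

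We use the Laplace mechanism [DMNS06]: if a real statistic changes by at most $\Delta$ between neighbors, then adding $\mathrm{Lap}(\Delta/\varepsilon)$ noise makes it $\varepsilon$-DP. This noise has mean $0$ and variance $2\Delta^2/\varepsilon^2$. The value $\varepsilon=\infty$ means no noise and no privacy requirement.

### 2.1 Defining the model

A protocol is *public-coin* if Arthur's challenge is a random string independent of his data. He may toss further coins when computing his output. The protocol is *$\varepsilon$-Arthur-private* if, for every Merlin, the transcript and output together are $\varepsilon$-DP in Arthur's dataset. In a public-coin protocol the transcript does not depend on the dataset, so it suffices to prove privacy of the output for each fixed transcript.

### 2.2 Useful notions and notation

Fix $k\ge2$ and $\tau\in(0,1)$, and put $\rho:=\tau/k$. Fix also an error constant $\zeta\in(0,1/100]$. We write $C$ for a sufficiently large constant depending only on $\zeta$. Constants in resource bounds may depend on $\zeta$, but those in $O(\zeta)$ are absolute. Logarithms are natural.

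**Definition 2.1** ([CGPS26, Definition 2.8])**.** Tags $(\pi_i)_{i\le m}$ are *$\tau$-approximate* for $(x_i)_{i\le m}$ if $|\pi_i-\mathbf p(x_i)|\le\tau\mathbf p(x_i)$ for all but at most $\tau m$ indices $i$.

**Tags.** Each protocol sets a precision $\gamma=\operatorname{poly}(\tau)$. Merlin gives each challenged element $x$ one tag $\pi_x\in[\rho,1]$ of the form $\rho(1+\gamma/2)^j$, which takes $O(\log(k/\tau))$ bits. Malformed replies are rejected. We write $r_x:=\mathbf p(x)/\pi_x$ and note that
$$|r_x-1|\le\tau/2\quad\Longrightarrow\quad|\pi_x-\mathbf p(x)|\le\tau\mathbf p(x).\tag{1}$$
If $\mathbf p(x)\ge\rho$, honest Merlin rounds $\mathbf p(x)$ down to an allowed tag, so that $|r_x-1|\le\gamma$. This is the only property of honest tags that we use. Estimates of $\mathbf p(x)$ within a factor $1\pm\gamma/4$ would also suffice, so Merlin can work from $\tilde O(k)\operatorname{poly}(1/\tau)$ samples of his own.

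**Batches.** To draw a *batch*, Arthur reserves $\lceil n/\zeta\rceil$ unused records, draws $J\sim\mathrm{Poi}(n)$, and reads the first $J$ of them, or all of them if $J$ is too large. By Markov's inequality, truncation has probability at most $\zeta$. In accuracy arguments we ignore truncation and add $\zeta$ per batch to the error. The numbers of samples falling in disjoint events of probabilities $w_1,w_2,\dots$ are then independent $\mathrm{Poi}(nw_i)$ variables. This remains true when the events involve independent coins attached to each sample.

## 3 Generating tagged samples

The protocols of [CGPS26] are stated under three assumptions, which are then arranged by preprocessing. Our main theorem needs the first, and our second theorem needs the first two. We return to them in Section 3.3.

**Assumption 1.** $\mathbf p(x)\ge\tau/k$ for all $x$.

**Assumption 2.** $\mathbf p(x)\le1/n$ for all $x$.

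**Theorem 3.1.** *Let $\mathbf p$ satisfy Assumption 1, let $\varepsilon\in(0,\infty]$, and let $1\le n\le m\le k$ satisfy*
$$n^2m\ge Ck^2\left(\frac1{\tau^{10}}+\frac1{\tau^6\varepsilon}\right)$$
*for a large absolute constant $C$. There is an $\varepsilon$-Arthur-private public-coin protocol in which Arthur draws $m$ independent uniform elements of $[k]$, and either outputs them with tags or rejects, such that:*

1. *If Merlin is honest, Arthur outputs $\tau$-approximate tags with probability at least $96/100$.*
2. *For every Merlin, Arthur rejects or outputs $\tau$-approximate tags with probability at least $96/100$.*

*The protocol uses $O(n)$ samples and $O(m\log(k/\tau))$ bits of communication.*

**Theorem 3.2.** *Let $\mathbf p$ satisfy Assumptions 1 and 2, let $\varepsilon\in(0,1]$, and put $\ell:=\log k+1/\varepsilon$. Suppose that*
$$k\ge m\ge n\ge s\ge\sqrt k/\tau^4\qquad\text{and}\qquad mn/s\ge Ck\ell.$$
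*For every randomized $f\colon([k]\times[0,1])^s\to\{0,1\}$, there is an $\varepsilon$-Arthur-private public-coin protocol with output $\nu\in\{0,1,\mathsf{reject}\}$ such that:*

1. *If Merlin is honest, $\Pr[\nu=\mathsf{reject}]=O(\zeta)$.*
2. *For every Merlin with $q:=\Pr[\nu\ne\mathsf{reject}]>0$, there is a randomized rule assigning $\tau$-approximate tags $\pi^*(\mathbf x)$ to each $\mathbf x\in[k]^s$ such that*
$$\Big|\Pr[\nu=1\mid\nu\neq\mathsf{reject}]-\Pr_{\mathbf x\sim\mathbf p^{\otimes s}}[f(\mathbf x,\pi^*(\mathbf x))=1]\Big|\le\frac{O(\zeta)}q.$$

*The protocol uses $O(n)$ samples and $O(m\log(k/\tau))$ bits of communication.*

For any constant $q_0>0$, a small enough $\zeta$ makes both bounds at most $1/6$ whenever $q\ge q_0$.

### 3.1 Public-coin protocol

#### 3.1.1 Setting the stage

The following test checks the tags of a set $S$, giving each $x\in S$ an integer weight $d_x$. For Theorem 3.1, all weights equal $1$.

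> **Algorithm 1** The tag test
>
> **Require:** tags $\pi_x\ge\rho$ and integers $1\le d_x\le\pi_x/\rho$ for $x\in S$; a bound $M\ge\sum_x d_x$; $\gamma\in(0,1)$.
>
> **Parameters:** $\lambda\leftarrow n\rho$; $\;a\leftarrow1-e^{-\lambda}$; $\;t\leftarrow\lambda^2\gamma^2M$.
>
> 1. Create $d_x$ *cells* for each $x\in S$, and draw two batches.
> 2. Independently keep each sample $x\in S$ with probability $d_x\rho/\pi_x$, and place it in a uniformly random cell of $x$. Discard all other samples.
> 3. Let $A_c$ and $B_c$ indicate whether cell $c$ received a sample from the first and the second batch, respectively.
> 4. Let $Z\leftarrow\sum_c(A_c-a)(B_c-a)$. Accept if and only if $Z+\mathrm{Lap}(2/\varepsilon)\le2t$.

**Lemma 3.3.** *Algorithm 1 is $\varepsilon$-DP. If $\lambda\le1$ and $t\ge\frac{15}\zeta\big(\frac1{\gamma^2}+\frac1\varepsilon\big)$, then with probability at least $1-3\zeta$ it*

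- *accepts, if $|r_x-1|\le\gamma$ for all $x\in S$;*
- *rejects, if $\sum_{x\in S}d_x\min\{1,(r_x-1)^2\}\ge200\gamma^2M$.*

*Proof.* **Privacy.** Fix the batch sizes and the coins attached to each position of the dataset. Replacing one record changes at most two indicators, both from the same batch. Each change moves $Z$ by at most $1$, so the Laplace mechanism applies.

**Mean.** A sample lands in a given cell $c$ of $x$ with probability $\rho r_x$. Hence all the indicators are independent, and $A_c$ and $B_c$ have mean $a_c:=1-e^{-\lambda r_x}$. It follows that
$$\mu:=\mathbb E[Z]=\sum_c(a_c-a)^2.$$
The function $r\mapsto1-e^{-\lambda r}$ is increasing. Its slope is at most $\lambda$ on $[0,\infty)$ and at least $\lambda/e^2$ on $[0,2]$. Therefore
$$e^{-2}\lambda\min\{1,|r_x-1|\}\le|a_c-a|\le\lambda|r_x-1|.$$
So $\mu\le t$ in the first case of the lemma, and $\mu\ge200e^{-4}t\ge3t$ in the second. In both cases $\mu$ is on the correct side of the threshold $2t$, at distance at least $\max\{t,\mu/3\}$.

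**Variance.** Since $\mathbb E[(A_c-a)^2]\le\mathbb E|A_c-a|\le a_c+a$ and $a\le\lambda$,
$$\operatorname{Var}[Z]\le\sum_c(a_c+a)^2\le\sum_c\big(2(a_c-a)^2+8a^2\big)\le2\mu+8t/\gamma^2.$$
The noise adds variance $8/\varepsilon^2$. By Chebyshev's inequality, the test errs with probability at most
$$\frac{2\mu+8t/\gamma^2+8/\varepsilon^2}{\max\{t,\mu/3\}^2}\le\frac6t+\frac8{\gamma^2t}+\frac8{(\varepsilon t)^2}\le\zeta.$$
Truncation of the two batches adds $2\zeta$. $\square$

#### 3.1.2 The algorithm, and its analysis

> **Algorithm 2** Uniformly distributed tagged samples
>
> **Parameters:** $\zeta\leftarrow1/100$; $\;\gamma\leftarrow\tau^2/400$.
>
> 1. Arthur: Send independent uniform $\sigma_1,\dots,\sigma_m\in[k]$. Let $S$ be the set of their values.
> 2. Merlin: Send a tag $\pi_x$ for each $x\in S$.
> 3. Arthur: Run Algorithm 1 with all $d_x=1$ and $M=m$. If it accepts, output $(\sigma_i,\pi_{\sigma_i})_{i\le m}$. Otherwise reject.

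*Proof of Theorem 3.1.* The resource bounds are immediate, and privacy follows from Lemma 3.3. The conditions of that lemma hold, because $\lambda=n\tau/k\le1$ and
$$t=\frac{\tau^6n^2m}{400^2k^2}\ge\frac C{400^2}\left(\frac1{\tau^4}+\frac1\varepsilon\right).$$

**Completeness.** Honest tags satisfy $|r_x-1|\le\gamma$. They are $\tau$-approximate by (1), and they are accepted with probability at least $97/100$.

**Soundness.** Let $w_x$ be the multiplicity of $x$ in $\sigma$. We have $\mathbb E\sum_xw_x^2=m+m(m-1)/k\le2m$. Thus $\sum_xw_x^2\le200m$ except with probability $1/100$.

Fix such a $\sigma$ and any reply that is not $\tau$-approximate, and let $D:=\{x\in S:|r_x-1|>\tau/2\}$. By (1) and Cauchy–Schwarz,
$$\tau m<\sum_{x\in D}w_x\le\sqrt{200m|D|}.$$
Hence $|D|\ge\tau^2m/200$, and
$$\sum_{x\in S}\min\{1,(r_x-1)^2\}\ge\frac{\tau^2}4|D|\ge\frac{\tau^4m}{800}=200\gamma^2m.$$
By Lemma 3.3, Arthur rejects except with probability $3/100$. The total error is at most $4/100$. $\square$

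This completes the proof of the main theorem.

### 3.2 Tagged samples from the unknown distribution

We now work under the hypotheses of Theorem 3.2. Set
$$\beta:=\frac mk,\qquad h:=\frac{4s}\zeta,\qquad\theta:=\frac hn,\qquad\text{so that}\qquad\frac\beta\theta\ge\frac{C\zeta\ell}4.\tag{2}$$
In place of Assumption 2 we use only the weaker bound
$$n\|\mathbf p\|_\infty\le C_0\ell,\tag{3}$$
where $C_0\ge1$ is any constant depending on $\zeta$ and fixed before $C$.

#### 3.2.1 Drawing samples inside a public set

Let $(U_x)_{x\in[k]}$ be independent and uniform on $(0,1)$, and let $S:=\{x:U_x\le\beta\}$. Arthur can draw $S$ first and publish it. He can later draw the $U_x$ for $x\in S$ uniformly from $(0,\beta]$.

For an integer $K\ge0$, define the quantile function
$$Q_K(u):=\#\{j\ge1:u\le\Pr[\mathrm{Bin}(K,\theta)\ge j]\}.$$
Then $Q_K(U_x)\sim\mathrm{Bin}(K,\theta)$. Moreover, $Q_K(u)$ is nondecreasing in $K$ and vanishes when $u>\theta K$.

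Arthur draws a batch, in which each $x$ appears $K_x$ times. He sets $N_x:=Q_{K_x}(U_x)$ for $x\in S$, and $N_x:=0$ otherwise. His *list* consists of $N_x$ copies of each $x$, in uniformly random order.

**Lemma 3.4.** *The following hold, where truncation is ignored in (a)–(c).*

*(a) The list can be coupled with $\mathbf x\sim\mathbf p^{\otimes s}$ so that it begins with $\mathbf x$, except with probability $2\zeta$.*

*(b) $\mathbb E[N_x\mid S]\le h\mathbf p(x)/\beta$ for every $x$.*

*(c) $|\operatorname{Cov}(g(S),F(N))|\le\zeta$ for all $[0,1]$-valued functions $g$ and $F$.*

*(d) For each fixed $S$, the laws of $N$ on neighboring datasets are within $2\theta/\beta$ in total variation.*

*Proof.* (a) By Poisson thinning, the variables $Q_{K_x}(U_x)$ for $x\in[k]$ are independent $\mathrm{Poi}(h\mathbf p(x))$. A randomly ordered list with these multiplicities is an i.i.d. sample from $\mathbf p$ of length $\mathrm{Poi}(h)$. By Chebyshev's inequality, it is shorter than $s$ with probability at most $4/h\le\zeta$.

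These multiplicities vanish outside $S$, and hence equal $N$, unless some $K_x>\beta/\theta$. Since $\mathbb E[2^{K_x}]=e^{n\mathbf p(x)}$,
$$\Pr[\max_xK_x>u]\le k\,e^{n\|\mathbf p\|_\infty}2^{-u}.\tag{4}$$
By (2) and (3), this is at most $\zeta$ for $u=\beta/\theta$.

(b) The pairs $(\mathbb 1_{x\in S},N_x)$ are independent across $x$. Also, $\mathbb E[N_x\mid x\in S]=\mathbb E[N_x]/\beta\le h\mathbf p(x)/\beta$.

(c) Take $R:=\lceil\zeta^{-2}\rceil$ independent copies $N^1,\dots,N^R$ of $N$. An element $x$ lies in the union of their supports with probability at most $Rh\mathbf p(x)\le R\theta C_0\ell\le\beta$. Enlarge this union to a set $S'$ by adding elements independently, so that each $x$ lies in $S'$ with probability exactly $\beta$.

Each pair $(S',N^i)$ has the law of $(S,N)$. Indeed, the coordinates are independent, and the law of a coordinate is determined by its two marginals, because a positive count forces membership in the set. By Cauchy–Schwarz,
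$$|\operatorname{Cov}(g(S),F(N))|=\Big|\operatorname{Cov}\Big(g(S'),\frac1R\sum_{i=1}^RF(N^i)\Big)\Big|\le R^{-1/2}\le\zeta.$$

(d) Fix the batch size. Replacing a record changes at most two counts $K_x$, each by one. By monotonicity,
$$\Pr[Q_{K+1}(U_x)\ne Q_K(U_x)\mid U_x\le\beta]\le\frac{\mathbb E[Q_{K+1}(U_x)-Q_K(U_x)]}\beta=\frac\theta\beta.\qquad\square$$

#### 3.2.2 The algorithm, and its analysis

Write $\pi(D):=\sum_{x\in D}\pi_x$.

> **Algorithm 3** Simulating a tester on tagged samples from $\mathbf p$
>
> **Parameters:** $\alpha\leftarrow\zeta^2\tau$; $\;\gamma\leftarrow\alpha^{3/2}/30$.
>
> 1. Arthur: Draw $S$. Reject if $|S|>m/\zeta$, and otherwise send $S$.
> 2. Merlin: Send a tag $\pi_x$ for each $x\in S$.
> 3. Arthur: Check that $|\pi(S)-\beta|\le2\alpha\beta$. If so, check that Algorithm 1 accepts with $d_x=\lfloor\pi_x/\rho\rfloor$ and $M=2\beta/\rho$.
> 4. Arthur: Form the list from a new batch. If both checks passed and the list has at least $s$ entries, let $\nu$ be the value of $f$ on the first $s$ entries and their tags. Otherwise let $\nu\leftarrow\mathsf{reject}$.
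> 5. Arthur: With probability $\zeta$, replace $\nu$ by a uniform element of $\{0,1,\mathsf{reject}\}$. Output only $\nu$.

The challenge can be sent as $O(m\log k)$ uniform bits that select a size and then a subset of that size. The rounding involved adds at most $\zeta$ to the error and does not affect privacy.

*Proof of Theorem 3.2.* The resource bounds are immediate. The hypotheses give $n\beta\ge Cs\ell$ and $n^2m\ge Cks^2\ell\ge Ck^2\ell/\tau^8$. Thus $\lambda\le1$ and
$$t=2\gamma^2\tau n^2m/k^2\ge2C\gamma^2\ell/\tau^7.$$
Since $\gamma^2=\zeta^6\tau^3/900$, Lemma 3.3 applies for large $C$. Also, $\mathbf p(S)$ has mean $\beta$ and variance at most $\beta\|\mathbf p\|_\infty$, so by (3),
$$\Pr[|\mathbf p(S)-\beta|>\alpha\beta]\le\frac{C_0\ell}{\alpha^2n\beta}\le\frac{C_0}{C\alpha^2s}\le\zeta.\tag{5}$$

**Privacy.** Fix the transcript. Records used in line 3 are protected by Lemma 3.3 and postprocessing. Replacing a record used in line 4 changes each output probability by at most $2\theta/\beta$, by Lemma 3.4(d). Line 5 gives every output probability at least $\zeta/3$. By (2), the ratio of output probabilities is at most $1+6\theta/(\zeta\beta)\le1+\varepsilon$.

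**Completeness.** Line 1 rejects with probability at most $\zeta$. Outside the event in (5), honest tags pass the first check, since $|r_x-1|\le\gamma\le\alpha/30$. Lemmas 3.3 and 3.4(a) bound the remaining chance of rejection, including that from line 5, by $O(\zeta)$.

**Soundness.** Let $G$ be the event that the checks in lines 1 and 3 pass, and let $D:=\{x\in S:|r_x-1|>\alpha\}$. Since $d_x\ge\pi_x/(2\rho)$, a reply with $\pi(D)\ge\alpha\beta$ has
$$\sum_{x\in S}d_x\min\{1,(r_x-1)^2\}\ge\frac{\alpha^2\pi(D)}{2\rho}\ge\frac{\alpha^3M}4\ge200\gamma^2M.$$
Such a reply passes line 3 with probability at most $3\zeta$. Together with (5), this shows that, outside an event of probability $4\zeta$, $G$ implies
$$\mathbf p(D)\le\mathbf p(S)-(1-\alpha)\pi(S\setminus D)\le(1+\alpha)\beta-(1-\alpha)(1-3\alpha)\beta\le5\alpha\beta.$$

Given $S$, the list is independent of the tags and of $G$. When $\mathbf p(D)\le5\alpha\beta$, Lemma 3.4(b) bounds the expected number of its entries in $D$ by $5\alpha h=20\zeta\tau s$. By Markov's inequality and (1), the probability that $f$ is run on tags that are not $\tau$-approximate is therefore $O(\zeta)$.

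It remains to condition on not rejecting. Let $f^+(\mathbf x)$ and $f^-(\mathbf x)$ be the supremum and infimum of $\Pr[f(\mathbf x,\pi)=1]$ over $\tau$-approximate tags $\pi$ for $\mathbf x$. Let $v^\pm$ be their means under $\mathbf p^{\otimes s}$. Put $g(S):=\Pr[G\mid S]$. Let $F(N)$ be the value of $f^+$ on the first $s$ entries, averaged over the order of the list, and let $F(N):=0$ if the list is too short.

Lemma 3.4(a) gives $q=\Pr[G]\pm O(\zeta)$ and $\mathbb E[F(N)]=v^+\pm O(\zeta)$. Hence, by Lemma 3.4(c),
$$\Pr[\nu=1]\le\mathbb E[g(S)F(N)]+O(\zeta)\le qv^++O(\zeta).$$
The same argument with $f^-$ gives
$$qv^--O(\zeta)\le\Pr[\nu=1]\le qv^++O(\zeta).\tag{6}$$
By mixing a nearly minimizing and a nearly maximizing tagging rule, we can attain any value in $[v^-,v^+]$ to within $\zeta$. Dividing (6) by $q$ finishes the proof. $\square$

### 3.3 Handling the two assumptions

Both reductions below follow [CGPS26, Section 3.3]. Their third assumption, on the masses of buckets, is not needed here.

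**Handling Assumption 1.** Arthur independently replaces each record by a uniform element with probability $\tau$, which preserves privacy. The protocols then run on $(1-\tau)\mathbf p+\tau\mathbf u_k$, where $\mathbf u_k$ is uniform on $[k]$. This distribution satisfies Assumption 1 and is within $\tau$ of $\mathbf p$ in total variation. As in [CGPS26], the guarantees then refer to this mixture. Theorem 3.1 needs no other preprocessing.

**Handling Assumption 2.** For Theorem 3.2, Merlin first sends a multiset of at most $n$ elements. An element listed $e_x$ times is split into $e_x+1$ equally likely parts, giving a domain of size $k'\le2k$. Arthur sends each record to a random part. He runs Algorithm 3 with $k'$ and $\tau/2$, at the price of constant factors in the hypotheses. Before applying $f$, he maps each part back to its element $x$ and multiplies its tag by $e_x+1$, capping the result at $1$.

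Honest Merlin takes $e_x=\lfloor n\mathbf p(x)\rfloor$. Every part then has probability in $[\tau/(2k),1/n]$, so both assumptions hold.

To guard against a dishonest split, Arthur adds one check to line 3. With $T:=C_0\ell/4$, he draws a new batch and requires that its largest multiplicity plus $\mathrm{Lap}(1/\varepsilon)$ be at most $2T$. The largest multiplicity has sensitivity $1$, so privacy is preserved. For large $C_0$, the noise exceeds $T$ in absolute value with probability $e^{-\varepsilon T}\le\zeta$. There are three cases.

- An honest split passes except with probability $O(\zeta)$, by (4) with $u=T$.
- If the split violates (3), some multiplicity has mean above $4T$. By Chebyshev's inequality, it exceeds $3T$ except with probability $4/T\le\zeta$. Then $q=O(\zeta)$, and (6) holds trivially.
- If the split satisfies (3), the soundness proof applies unchanged, since it never used Assumption 1.

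Thus (6) holds for every split, with $v^\pm$ defined for the original $f$ and $\mathbf p$. Being linear in Merlin's strategy, it also holds when he chooses the split at random.

## References

[ADR18] Maryam Aliakbarpour, Ilias Diakonikolas, and Ronitt Rubinfeld. "Differentially Private Identity and Equivalence Testing of Discrete Distributions". In: *ICML*. 2018.

[ASZ18] Jayadev Acharya, Ziteng Sun, and Huanyu Zhang. "Differentially Private Testing of Identity and Closeness of Discrete Distributions". In: *NeurIPS*. 2018.

[BEJ72] K. R. W. Brewer, L. J. Early, and S. F. Joyce. "Selecting Several Samples from a Single Population". In: *Australian Journal of Statistics* 14 (1972).

[CG18] Alessandro Chiesa and Tom Gur. "Proofs of Proximity for Distribution Testing". In: *ITCS*. 2018.

[CGPS26] Clément Canonne, Abigail Gentle, Sam Polgar, and Aditya Vikram Singh. *A Study of Private Proofs of Proximity for Distribution Properties*. Preprint, November 2026.

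[DDTZ26] Elbert Du, Cynthia Dwork, Pranay Tankala, and Linjun Zhang. *Differentially Private Verification of Distribution Properties*. arXiv:2604.10819. 2026.

[DK16] Ilias Diakonikolas and Daniel M. Kane. "A New Approach for Testing Properties of Discrete Distributions". In: *FOCS*. 2016.

[DMNS06] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. "Calibrating Noise to Sensitivity in Private Data Analysis". In: *TCC*. 2006.

[FMT22] Vitaly Feldman, Audra McMillan, and Kunal Talwar. "Hiding Among the Clones: A Simple and Nearly Optimal Analysis of Privacy Amplification by Shuffling". In: *FOCS 2021*. 2022.

[Gol20] Oded Goldreich. "The Uniform Distribution Is Complete with Respect to Testing Identity to a Fixed Distribution". In: *Computational Complexity and Property Testing*. LNCS 12050. 2020.

[Her24] Tal Herman. "Public Coin Interactive Proofs for Label-Invariant Distribution Properties". In: *APPROX/RANDOM*. 2024.

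[Her26] Tal Herman. *The Communication Complexity of Verifying Distribution Properties*. ECCC TR26-321. 2026.

[HR22] Tal Herman and Guy N. Rothblum. "Verifying the Unseen: Interactive Proofs for Label-Invariant Distribution Properties". In: *STOC*. 2022.

[HR23] Tal Herman and Guy N. Rothblum. "Doubly-Efficient Interactive Proofs for Distribution Properties". In: *FOCS*. 2023.

[Pan08] Liam Paninski. "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data". In: *IEEE Transactions on Information Theory* 54.10 (2008).
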